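# The range of equilibrium payoffs in random two-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how unequally a Nash equilibrium of a large random game can treat the two players. The game has $N\times N$ standard Gaussian payoffs, independent between sites, with a fixed correlation $\kappa$ between the two payoffs at one site. For $0<\kappa<1$ we prove that, with high probability, the ratio of the two payoffs is bounded uniformly over all equilibria. Among equilibria whose payoffs are large on the scale $N^{-1/2}$, the largest ratio is asymptotically $(1+\sqrt{1-\kappa^2})/\kappa$. For $\kappa=0$ the largest ratio diverges. For $0\le\kappa<1$ we also determine the limit of the set of all equilibrium payoff pairs, divided by $\sqrt{2\ln N}$. It is the unit square at $\kappa=0$. For $\kappa>0$ it is a non-convex region made of a piece of a cone, finitely many teeth and an elliptic cap.

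---

When a game has many Nash equilibria (NE), the players will generally disagree about which one to play. What is at stake is described by the set of payoff pairs that the equilibria offer. In an arbitrary two-player game this set has little structure, since every non-empty finite union of closed rectangles with sides parallel to the axes occurs [1]. In a large random game one may hope for a definite answer.

Berg [2] and Berg and Weigt [3] studied Gaussian bimatrix games through the entropy $S(\nu^x,\nu^y)$ of the NE with prescribed payoffs to both players. Their replica and annealed calculations evaluate this function on the diagonal $\nu^x=\nu^y$, where they locate the most numerous equilibria. A player who can influence the choice of equilibrium is interested in the rest of the plane. How far from the diagonal can an equilibrium lie, and which payoff pairs occur at all?

To our knowledge these questions have not been considered. The closest rigorous work concerns the mean number of NE for independent payoffs [4], the number of pure NE for correlated payoffs [5], and the welfare of the best and worst pure NE in games with many players [6]. Bárány, Vempala and Vetta [7] proved that independent Gaussian games have NE of small support. Cosson and Massoulié [8] found the order of the equilibrium payoff in the zero-sum case.

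Here we treat all equilibria, pure and mixed, for non-negative correlation. We obtain a sharp bound on the payoff ratio at high payoffs and an explicit limit shape for the payoff set. The guiding principle is borrowed from the theory of small subgraphs of random graphs [9]: a pattern occurs only if each of its parts is sufficiently likely. The main work is to apply it to equilibria of unbounded support and arbitrary weights.

Section I states the results. In section II we calculate the cost of each sub-block of an equilibrium. This formula yields the bound on the ratio in section III and the limit shape in section IV. The results are discussed in section V and summarized in section VI. Three supporting arguments are given in the appendices.

## I. The payoff ensemble and the results

The row and column players have $N\times N$ payoff matrices $A=(a_{ij})$ and $B=(b_{ij})$. The pairs $(a_{ij},b_{ij})$ are independent, with density proportional to $e^{-Q(a,b)/2}$, where

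$$Q(a,b)=\frac{a^2-2\kappa ab+b^2}{1-\kappa^2},\qquad 0\le\kappa<1 .$$

The correlation $\kappa$ is fixed, and "whp" means with probability tending to one as $N\to\infty$. Unnumbered constants $C$ depend only on $\kappa$ and may change from line to line.

We write $(U,V)$ for the expected payoffs at a NE and $\mathcal E_N$ for the set of all such pairs. In the units of [2], $(\nu^x,\nu^y)=\sqrt N\,(U,V)$. Zero is the natural origin for ratios of payoffs, since the minimax value of each player is of order $1/N$ [8]. Put $\lambda=\sqrt{2\ln N}$ and

$$D(u,v)=u^2+v^2-Q(u,v)=\frac{\kappa\,[\,2uv-\kappa(u^2+v^2)\,]}{1-\kappa^2}. \tag{1}$$

Since $Q(u,v)=v^2+(u-\kappa v)^2/(1-\kappa^2)$, and symmetrically, we have $D\le\min(u^2,v^2)$. For $\kappa,u,v>0$, the condition $D\ge0$ means $1/r\le u/v\le r$, where

$$r=\frac{1+\sqrt{1-\kappa^2}}{\kappa}.$$

By the *ratio* of a NE we mean $\max(U/V,V/U)$.

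**Theorem 1.** *Let $0<\kappa<1$.*

*(a) There is $C$ such that whp every NE has $U,V\ge 1/(C\sqrt N)$ and ratio at most $C$.*

*(b) For each $\varepsilon>0$ there is $M$ such that whp every NE with $\max(U,V)\ge M/\sqrt N$ has ratio at most $r+\varepsilon$.*

*(c) For each $\varepsilon>0$, whp some NE has $U,V\ge1$ and ratio at least $r-\varepsilon$.*

*For $\kappa=0$ the lower bound on $U,V$ in (a) still holds, but the largest ratio tends to infinity in probability.*

Write $u\wedge v=\min(u,v)$ and $z_+=\max(z,0)$. Let $\mathcal K_\kappa$ be the closure of the set of $(u,v)\in(0,\infty)^2$ satisfying

$$\left\lceil\frac1{(u\wedge v)^2}\right\rceil\big[(u^2-1)_++(v^2-1)_+\big]\;\le\;\frac{D(u,v)}{(u\wedge1)^2\,(v\wedge1)^2}. \tag{2}$$

This set is compact, and $\mathcal K_0=[0,1]^2$.

**Theorem 2.** *For $0\le\kappa<1$, the Hausdorff distance between $\mathcal E_N/\lambda$ and $\mathcal K_\kappa$ tends to zero in probability.*

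## II. The equilibrium conditions and the cost of a sub-block

Almost surely the game is non-degenerate, so the supports $I,J$ of any NE have a common size $k$. We rescale the mixed strategies to non-negative vectors $x,y$ of *Euclidean* norm one. The equilibrium conditions become

$$\begin{aligned}(Ay)_i&=t\quad(i\in I), & (Ay)_i&\le t\quad(i\notin I),\\ (B^Tx)_j&=s\quad(j\in J), & (B^Tx)_j&\le s\quad(j\notin J).\end{aligned} \tag{3}$$

Throughout we use the notation

$$X=\sum_i x_i,\quad Y=\sum_j y_j,\quad P=tX,\quad R=sY,\quad W=P^2+R^2 .$$

Then $1\le X,Y\le\sqrt k$, $U=t/Y$, $V=s/X$, and $(P,R)=XY\,(U,V)$. We also put $L_m=\ln(eN/m)$ and $L=L_k$, so that $\binom Nk\le e^{kL}$. Large $L$ means a sparse equilibrium.

Consider a single $k\times k$ block of the game and fixed parameters $(x,y,t,s)$. Let $\mathcal C$ be the condition $Ay=t\mathbf 1$, $B^Tx=s\mathbf 1$ on this block. The vector $(Ay,B^Tx)$ has covariance

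$$\Sigma=\begin{pmatrix}\mathrm{Id}&\kappa xy^T\\ \kappa yx^T&\mathrm{Id}\end{pmatrix},\qquad\det\Sigma=1-\kappa^2 .$$

Define $\alpha_0,\beta_0$ by $\alpha_0+\kappa\beta_0=P$ and $\beta_0+\kappa\alpha_0=R$, and set

$$\alpha=t\mathbf 1-\kappa\beta_0x,\qquad\beta=s\mathbf 1-\kappa\alpha_0y .$$

Then $\alpha\cdot x=\alpha_0$, $\beta\cdot y=\beta_0$, and $\Sigma(\alpha,\beta)=(t\mathbf 1,s\mathbf 1)$. For $I'\subset I$ and $J'\subset J$ let

$$T(I',J')=\sum_{i\in I',\,j\in J'}(\alpha_iy_j\,a_{ij}+x_i\beta_j\,b_{ij}).$$

By Gaussian regression, the mean of a linear form given $\mathcal C$ is its covariance with $T(I,J)$. In particular, the conditional mean of $(a_{ij},b_{ij})$ is

$$\mu_{ij}=(\alpha_iy_j+\kappa x_i\beta_j,\ \kappa\alpha_iy_j+x_i\beta_j).$$

The following three quantities therefore coincide, and we call them the *cost* of the sub-block:

$$\Gamma(I',J'):=\sum_{i\in I',\,j\in J'}Q(\mu_{ij})=\operatorname{Var}T(I',J')=\mathbb E\,[\,T(I',J')\mid\mathcal C\,]. \tag{4}$$

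**Lemma 1.** *Let $\rho_x=\sum_{I'}x_i^2$ and $g_x=\sum_{I'}x_i(1-Xx_i)$, and define $\rho_y,g_y$ likewise on $J'$. Then*

$$\Gamma(I',J')=t^2|I'|\rho_y+s^2|J'|\rho_x-D(P,R)\,\rho_x\rho_y+2\kappa ts\,g_xg_y . \tag{5}$$

*In particular, $\Gamma(I,J)=k(t^2+s^2)-D(P,R)$.*

*Proof.* From $\sum_{I'}x_i=g_x+X\rho_x$ and $\alpha_0=P-\kappa\beta_0$ we get

$$\sum_{I'}\alpha_i^2=t^2|I'|-2\kappa\beta_0tg_x+(\alpha_0^2-P^2)\rho_x,\qquad\sum_{I'}\alpha_ix_i=tg_x+\alpha_0\rho_x .$$

Insert these expressions and their analogues for $\beta$ into

$$\Gamma=\rho_y\sum_{I'}\alpha_i^2+\rho_x\sum_{J'}\beta_j^2+2\kappa\sum_{I'}\alpha_ix_i\sum_{J'}\beta_jy_j .$$

The terms in $g_x\rho_y$ and $g_y\rho_x$ cancel. The coefficient of $\rho_x\rho_y$ is $-D(P,R)$, because $\alpha_0^2+2\kappa\alpha_0\beta_0+\beta_0^2=Q(P,R)$. ∎

## III. Calculation of the bound on the payoff ratio

### A. Uniform estimates

We first bound what any sub-block of the game can supply. Let $H_m=4mL_m+Cm\sqrt{L_m}$, with $C$ sufficiently large.

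**Lemma 2.** *Whp the following holds for all $m$, all $m\times m$ sub-blocks, and all forms $T=\sum_{ij}(\alpha_i\eta_ja_{ij}+\xi_i\beta_jb_{ij})$ on them with arbitrary real vectors $\alpha,\beta,\xi,\eta$. If $\sigma^2$ is the variance of $T$ with its coefficients held fixed, then $T^2\le\sigma^2H_m$.*

*Proof.* We have $\sigma^2\ge(1-\kappa)(|\alpha|^2|\eta|^2+|\xi|^2|\beta|^2)$. On a fixed sub-block, $\sup T/\sigma$ is thus at most $C$ times the sum of the operator norms of the two matrices. Its mean is at most $C\sqrt m$.

The supremum of a centred Gaussian process of unit variance exceeds its mean by $z$ with probability at most $e^{-z^2/2}$ [10]. Take $z^2=4mL_m+2m\sqrt{L_m}$, so that $(z+C\sqrt m)^2\le H_m$. There are at most $e^{2mL_m}$ sub-blocks. The total failure probability is at most $\sum_me^{-m\sqrt{L_m}}$, which tends to zero by dominated convergence. ∎

At a NE, apply Lemma 2 to $\sum_I(Ay)_i$, to $\sum_J(B^Tx)_j$, and to $T(I,J)$, which equals $\Gamma(I,J)$ on $\mathcal C$. It follows that whp every NE satisfies

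$$t^2,s^2\le C_0L,\qquad k(t^2+s^2)-D(P,R)\le4kL+Ck\sqrt L . \tag{6}$$

We call the parameters $(x,y,t,s)$ *regular* if

$$t,s>0,\qquad 2L-\sqrt L\le t^2,s^2\le C_0L,\qquad W\ge c_0k . \tag{7}$$

**Lemma 3.** *There are positive constants $c_0$, $C_*$ and $L_*\ge16$ with the following properties.*

*(a) Whp every NE with $L\ge L_*$ has regular parameters.*

*(b) To each regular $(x,y,t,s)$ with $L\ge L_*$ attach measurably a set $E$ of $k\times k$ blocks such that $\mathbb P(E\mid\mathcal C)\le e^{-C_*W}$. Then whp no NE with $L\ge L_*$ has its block in the set attached to its own parameters.*

The proof is given in appendix A.

### B. Sparse equilibria

Equations (6) and (7) give $D(P,R)\ge-Ck\sqrt L$. This is useless when $W$ is of order $k$, which happens when a small part of the support carries almost all of the Euclidean norm. We therefore pass to that part.

**Proposition 4.** *Whp every NE with $L\ge L_*$ satisfies*

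$$D(P,R)\ge-\frac{C\,W}{\sqrt{\ln L}} . \tag{8}$$

*Proof.* Fix regular parameters with $L\ge L_*$ and put $Z=X^2+Y^2$. Then $LZ\le W\le C_0LZ$ and $k\le CLZ$.

*Choice of the sub-block.* Arrange the coordinates of $x$ and of $y$ in decreasing order and extend them by zeros. Let $h=\lfloor\frac14\log_2L\rfloor$. The $h$ intervals $(m/2,m]$ with $m=2^l\lceil Z\rceil$, $1\le l\le h$, are disjoint. On one of them the sum of $x_i+y_i$ is at most $(X+Y)/h$. Take the first such $m$. Then $x_m+y_m\le2(X+Y)/(hm)$, so

$$\tau:=\sum_{i>m}(x_i^2+y_i^2)\le\frac{4Z}{hm}.$$

Since $Z\le m\le2ZL^{1/4}$, we obtain

$$(mL+W)\,\tau\le8W/h,\qquad m\sqrt L\le2WL^{-1/4},\qquad k/m\le CL . \tag{9}$$

If $m\ge k$, the bound $D\ge-Ck\sqrt L$ already gives (8). Suppose that $m<k$, and let $I',J'$ index the $m$ largest coordinates of $x,y$. Write $T$ and $\Gamma$ for the corresponding form and cost.

*Its cost.* By the ordering,

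$$g_x=\sum_{i\in I',\,l\notin I'}x_ix_l(x_l-x_i)\le0,$$

and likewise $g_y\le0$. The last term of (5) is thus non-negative. Using $|D|\le CW$, (7) and (9), we find

$$\Gamma\ge m(t^2+s^2)-D-C(mL+W)\tau\ge4mL-2m\sqrt L-D-CW/h . \tag{10}$$

*Its fluctuations.* We can write

$$T=\sum_{I'}\alpha_i(Ay)_i+\sum_{J'}\beta_j(B^Tx)_j-\sum_{i\in I',\,j\notin J'}\alpha_iy_ja_{ij}-\sum_{i\notin I',\,j\in J'}x_i\beta_jb_{ij}.$$

The first two sums are constant on $\mathcal C$. Gaussian conditioning does not increase the variance of the remainder, so

$$\operatorname{Var}(T\mid\mathcal C)\le\Big(\sum_{I'}\alpha_i^2+\sum_{J'}\beta_j^2\Big)\tau\le C(mL+W)\tau\le CW/h .$$

By (4), the event $E=\{T<\Gamma-C_1W/\sqrt h\}$ has conditional probability at most $e^{-C_*W}$ if $C_1$ is large enough. Lemmas 3 and 2 now show that whp all the NE under consideration satisfy

$$\Gamma-C_1W/\sqrt h\le T\le\sqrt{\Gamma H_m}\le\tfrac12(\Gamma+H_m).$$

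By (9) we have $L_m\le L+\ln(CL)$, hence $H_m\le4mL+Cm\sqrt L$. Comparing with (10), the terms $4mL$ cancel and leave

$$-D\le Cm\sqrt L+CW/\sqrt h .$$

Together with (9) this proves (8). ∎

### C. The remaining equilibria

Equilibria with extensive support are controlled by the next lemma, proved in appendix B.

**Lemma 5.** *(a) For every $\ell$ there is $M$ such that whp all NE with $L\le\ell$ have $U,V<M/\sqrt N$.*

*(b) There is $\delta>0$ such that whp all NE have $U,V\ge\delta/\sqrt N$.*

*Proof of Theorem 1.* Let $\kappa>0$. A NE with positive payoffs and ratio $z\ge1$ has

$$\frac{D(P,R)}W=\frac{\kappa}{1-\kappa^2}\Big(\frac{2z}{1+z^2}-\kappa\Big).$$

This function decreases strictly in $z$ and vanishes at $z=r$. By Proposition 4 there is $\ell$ such that whp $z\le r+\varepsilon$ whenever $L>\ell$. Lemma 5(a) then gives part (b).

The NE not covered by (b) have ratio at most $M/\delta$ by Lemma 5(b), which gives part (a). Part (c) and the divergence at $\kappa=0$ follow from Theorem 2, since $(1,1/r)\in\mathcal K_\kappa$ and $\mathcal K_0=[0,1]^2$. ∎

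## IV. Calculation of the limit shape

We now prove Theorem 2, using only the lemmas and Proposition 4.

### A. The outer bound

We work on the events of probability $1-o(1)$ on which (6), Lemma 3(a) and Proposition 4 hold. There $\mathcal E_N/\lambda$ is uniformly bounded. It suffices to show that any limit $(u,v)\ne(0,0)$ of points of $\mathcal E_N/\lambda$ lies in $\mathcal K_\kappa$. Along such a sequence (6) forces $L\to\infty$. Hence the parameters are regular and $u,v\ge0$.

For $\kappa=0$ we have $D=0$, and (6) and (7) give $t^2,s^2\le2L+C\sqrt L$. Therefore $u,v\le1$.

For $\kappa>0$, (8) gives $D(u,v)\ge0$, so $u$ and $v$ are both positive. Then $X=s/V$ and $Y=t/U$ are bounded. By (7), $k\le W/c_0=O(\ln N)$, and so $2L\sim\lambda^2$. Pass to a subsequence on which $X,Y$ converge and $k$ is either constant or tends to infinity. In the limit, (6) and (7) read

$$uY\ge1,\qquad vX\ge1,\qquad u^2Y^2+v^2X^2-2\le X^2Y^2D(u,v)/k . \tag{11}$$

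If $k\to\infty$, then $uY=vX=1$. Thus $u,v\le1$, and (2) reduces to $D\ge0$.

If $k$ is constant, consider

$$f(\xi,\eta)=k(u^2\eta+v^2\xi-2)-\xi\eta\,D(u,v).$$

Since $D\le\min(u^2,v^2)$, this function is non-decreasing in both variables on $[0,k]^2$. By (11) we have $f(X^2,Y^2)\le0$, with $(v\wedge1)^{-2}\le X^2\le k$ and $(u\wedge1)^{-2}\le Y^2\le k$. Consequently

$$f\big((v\wedge1)^{-2},(u\wedge1)^{-2}\big)\le0,\qquad k\ge\lceil(u\wedge v)^{-2}\rceil .$$

These two inequalities imply (2).

### B. The construction of equilibria

By compactness, it remains to show that each point of a dense subset of $\mathcal K_\kappa$ is whp approximated by $\mathcal E_N/\lambda$ to any fixed accuracy. The case $\kappa=0$ is treated in appendix C. Let $\kappa>0$ and, by symmetry, $u\ge v$.

The points at which (2) is strict are dense in $\mathcal K_\kappa$. This is clear for $u\le1$, where (2) describes a cone, and for $v>1$, where it reads $Q\le2$. For $u>1\ge v$, the function

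$$w\mapsto D(w,v)-\lceil v^{-2}\rceil v^2(w^2-1)$$

is concave and non-negative at $w=u$. It is positive at $w=1$, because $1\le1/v<u/v\le r$. Hence it is positive on $[1,u)$.

Fix a strict point and choose

$$t=\max(u,1),\quad s=\max(v,1),\quad X=s/v,\quad Y=t/u,\quad k=\lceil v^{-2}\rceil .$$

Here $t,s$ are measured in units of $\lambda$. Take non-negative unit vectors $x,y\in\mathbb R^k$ with coordinate sums $X,Y$, having exactly $\lceil X^2\rceil$ and $\lceil Y^2\rceil$ non-zero coordinates. Writing $D=D(P,R)$, the strict form of (2) is

$$0\le k(t^2+s^2-2)<D. \tag{12}$$

We claim that

$$\Gamma(I',J')<|I'|+|J'|\qquad\text{for all non-empty }I',J'. \tag{13}$$

*Case $v>1$.* Here $k=1$, and (13) is (12).

*Case $u>1\ge v$.* Here $s=1$ and $y$ is a coordinate vector, so $g_y=0$ and $\rho_y\in\{0,1\}$. If $\rho_y=0$, then $\Gamma\le|J'|$. If $\rho_y=1$, we use $D\le R^2=1$ and (12) to obtain

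$$|I'|+|J'|-\Gamma=|J'|(1-\rho_x)+D\rho_x-(t^2-1)|I'|\ge D-k(t^2-1)>0 .$$

*Case $u\le1$.* Here $t=s=1$. Since $g_x=-\sum_{i\notin I'}x_i(1-Xx_i)$, the Cauchy–Schwarz inequality gives

$$g_x^2\le(1-\rho_x)\sum_{x_i>0}(1-Xx_i)^2=(1-\rho_x)(\lceil X^2\rceil-X^2)\le1-\rho_x .$$

The same holds for $y$. By (5),

$$|I'|+|J'|-\Gamma\ge(1-\kappa)(2-\rho_x-\rho_y)+D\rho_x\rho_y>0 .$$

This proves (13). These finitely many strict inequalities survive small perturbations, of which we make two.

First, make $x,y$ strictly positive and $t,s>1$. The resulting pattern $(\mu_{ij})$ is a pair of matrices $(A_0,B_0)$ satisfying $\mathcal C$. Second, add to $A_0$ a small generic multiple of a matrix that annihilates $y$ and maps $y^\perp$ onto $\mathbf 1^\perp$, and treat $B_0^T$ likewise. Then $\mathbf 1$ and $A_0(y^\perp)$ span $\mathbb R^k$, as do $\mathbf 1$ and $B_0^T(x^\perp)$. We keep the name $\mu_{ij}$ for the perturbed entries, so that still $\sum_{I'\times J'}Q(\mu_{ij})<|I'|+|J'|$.

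By the implicit function theorem there are open discs $O_{ij}\ni\mu_{ij}$ with the following property. Every block with entries in $\lambda O_{ij}$ has a fully mixed equilibrium whose thresholds in (3) exceed $\lambda$ and whose payoffs, divided by $\lambda$, approximate $(u,v)$ to the required accuracy.

Choose $k$ disjoint groups of $n=\lfloor N/k\rfloor$ rows, and likewise of columns. Let $\mathcal N$ count the ways to select one row and one column from each group so that the resulting block has entries in $\lambda O_{ij}$. A given entry qualifies with probability $p_{ij}\ge N^{-Q(\mu_{ij})-o(1)}$. Two blocks are independent unless they share an entry, so

$$\frac{\operatorname{Var}\mathcal N}{(\mathbb E\mathcal N)^2}\le\sum_{I',J'\ne\emptyset}n^{-|I'|-|J'|}\prod_{I'\times J'}p_{ij}^{-1}\longrightarrow0 .$$

Given such a block, the remaining $(Ay)_i$ and $(B^Tx)_j$ are standard normal. Let $\Phi$ be their distribution function. The inequalities in (3) fail with probability at most $2N(1-\Phi(\lambda))\to0$. The expected number of failing blocks is therefore $o(\mathbb E\mathcal N)$, and whp some block gives a NE of the whole game. ∎

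## V. Discussion of the results

### A. The origin of the constant $r$

The constant has a simple interpretation. Suppose the row player spreads essentially all weight evenly over $m$ rows, and the column player over $n$ columns. To deter the other strategies, the payoffs must be at least about $\lambda/\sqrt n$ and $\lambda/\sqrt m$.

An $m\times n$ block with these entries has probability roughly $N^{-Q(\sqrt m,\sqrt n)}$, and it can be placed in roughly $N^{m+n}$ ways. It is available when $D(\sqrt m,\sqrt n)>0$, that is, when $r^{-2}<m/n<r^2$. Theorem 1 shows that, at high payoffs, no arrangement of unequal weights does better than these flat blocks.

### B. The geometry of the limit shape

For $\kappa>0$ the set $\mathcal K_\kappa$ has three parts.

- Inside the unit square it is the cone $1/r\le u/v\le r$.
- For $u,v\ge1$ it is the elliptic cap $Q\le2$, which is filled by pure equilibria.
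- For $u>1>v$ it has one tooth for each support size $k=2,\dots,\lceil r^2\rceil$, given by $k^{-1/2}\le v<(k-1)^{-1/2}$ and $kv^2(u^2-1)\le D(u,v)$. The mirror images lie on the other side of the diagonal.

All points with $u\ge1$ satisfy $Q\le1+v^2$, and hence $u\le\kappa v+\sqrt{1-\kappa^2}$. The bounding line joins the corner $(1,1/r)$ of the cone to the corner $(\kappa+\sqrt{1-\kappa^2},1)$ of the cap. Between these points it meets $\mathcal K_\kappa$ only where $v^{-2}$ is an integer, so $\mathcal K_\kappa$ is not convex.

The same inequality shows that $u-v$ is largest at $(1,1/r)$. Thus

$$\frac{\max_{\rm NE}|U-V|}{\sqrt{2\ln N}}\longrightarrow1-\frac1r\qquad\text{in probability.}$$

For example, at $\kappa=3/5$ one has $r=3$, there are eight teeth on either side, and the largest payoff difference is asymptotically $\frac23\sqrt{2\ln N}$.

## VI. Summary and outlook

For Gaussian games with fixed $0\le\kappa<1$ we have determined the set of equilibrium payoffs on the scale $\sqrt{2\ln N}$. With independent payoffs, equilibria can be arbitrarily unequal. Any positive correlation bounds the ratio over all equilibria, and at high payoffs the sharp bound is $r$.

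The upper bound extends down to the scale of the replica theory. Outside a bounded region of the $(\nu^x,\nu^y)$-plane, whp no equilibrium has ratio above $r+\varepsilon$. Our construction, however, works only on the scale $\sqrt{\ln N}$. We have not shown that the cone is filled at smaller scales, nor determined the best constant in Theorem 1(a). The rate of divergence of the ratio at $\kappa=0$ and the extension to rectangular games also remain open.

## Appendix A: The mean number of equilibria

We prove Lemma 3. Fix $k$ and a set $\Omega$ of parameters with $t^2,s^2\le C_0L$, a restriction allowed by (6). Attach to each parameter a set $E$ of blocks, and let $\pi=\mathbb P(E\mid\mathcal C)$. Let $n_k$ be the expected number of NE of support size $k$ with parameters in $\Omega$ and block in $E$.

The inequalities in (3) involve entries outside the block, at disjoint sites for the two players. The Kac–Rice formula [11], which is the rigorous form of the counting integral used in [2,3], therefore gives

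$$n_k=\binom Nk^2\int_\Omega\frac{e^{-\Gamma(I,J)/2}}{(2\pi)^k\sqrt{1-\kappa^2}}\,[\Phi(t)\Phi(s)]^{N-k}\,\mathbb E[\Delta_A\Delta_B\mathbf 1_E\mid\mathcal C]\;dx\,dy\,dt\,ds .$$

In this display only, $\pi$ has its usual meaning. The measures $dx,dy$ are surface measures on the positive part of the unit sphere. The factor $\Delta_A=|\det(\mathbf 1,Ae_2,\dots,Ae_k)|$ is formed with an orthonormal basis $e_1=y,e_2,\dots,e_k$, and $\Delta_B$ is its analogue for $B^T$. The formula holds for any measurable $E$, since it is the change of variables $A\mapsto(y,t,A|_{y^\perp})$ together with its analogue for $B$.

Choose $e_3,\dots,e_k$ orthogonal to $\mathbf 1$. The pairs $(Ae_l,Be_l)$ are independent, and $\mathcal C$ constrains each separately, through $Ae_1=t\mathbf 1$ and $x\cdot Be_l=s\,\mathbf 1\cdot e_l$. Given $\mathcal C$, the vectors $Ae_2,\dots,Ae_k$ are thus independent Gaussians with covariance at most the identity. Only $Ae_2$ can have a non-zero mean, and this mean has norm at most $|s|\sqrt k$. Hadamard's inequality yields

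$$\mathbb E[\Delta_A^3\mid\mathcal C]^{1/3}\le(Ck)^{k/2}(1+|s|),$$

and similarly for $\Delta_B$.

Computing the volume of the simplex in polar coordinates gives $\int X^{-k}dx=1/(k-1)!\le(C/k)^k$. Hölder's inequality and Lemma 1 now give

$$n_k\le C^kL^2\sup_\Omega\Big[\Big(\frac{XY}k\Big)^k\psi(t)\psi(s)\,e^{D(P,R)/2}\,\pi^{1/3}\Big], \tag{A1}$$

where $\psi(t)=\binom Nke^{-kt^2/2}\Phi(t)^{N-k}$. In each of the three applications below we obtain $n_k\le e^{-k-L}$ for $L\ge L_*$. This suffices, because $\sum_ke^{-k-L_k}=O(1/N)$.

*Small thresholds.* Let $t\le\sqrt{2L-\sqrt L}$. For large $L$ the Gaussian tail satisfies

$$(N-k)(1-\Phi(t))\ge\frac{k\,e^{\sqrt L/2}}{C\sqrt L}\ge kL^2 .$$

All other factors in (A1) are together at most $e^{CkL}$. Hence $n_k\le e^{CkL-kL^2}\le e^{-k-L}$ if $L_*$ is large. The same applies to $s$.

From now on $t,s\ge\sqrt{2L-\sqrt L}$, so that $W\ge L$. Since $e^{-t^2/2}\le Ct(1-\Phi(t))$ for $t\ge1$, the quantity $\psi(t)$ is at most $(Ct)^k$ times a binomial probability. Using $tsXY=PR\le W$, $D\le W$ and $L^2\le e^W$, we obtain

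$$n_k\le\sup_\Omega\big[(C_2W/k)^ke^{2W}\pi^{1/3}\big]. \tag{A2}$$

*Small $W$.* Suppose $W<c_0k$, with $c_0\le1$ small enough. Then (A2) is at most $e^{-2k}$. This is at most $e^{-k-L}$, because $k\ge W\ge L$. Part (a) follows.

*Unlikely blocks.* Suppose $W\ge c_0k$ and $\pi\le e^{-C_*W}$, with $C_*=3(C_2+3+1/c_0)$. Since $(C_2W/k)^k\le e^{C_2W}$, the expression in (A2) is at most $e^{-W-W/c_0}\le e^{-L-k}$. This proves part (b). ∎

## Appendix B: Equilibria with extensive support

We prove Lemma 5. A *vertex* of an $N\times N$ matrix $G$ is a quadruple $(I,J,y,t)$ with $|I|=|J|$, where $y$ is a non-negative unit vector with support $J$ and $Gy\le t\mathbf 1$ with equality on $I$. A NE provides a vertex of $A$ and a vertex of $B^T$.

Let $G$ have independent standard normal entries. We claim that for each $\varepsilon>0$ there is $\theta\in(0,1)$ such that whp every vertex satisfies:

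1. at most $\varepsilon N$ indices $j\in J$ have $y_j\le\theta/\sqrt N$;
2. at most $\varepsilon N$ indices $i\notin I$ have $t-(Gy)_i\le\theta$;
3. $|I|\le0.95N$.

Fix $(I,J)$ of size $k$. By rotation invariance, the unit solutions of $G_{IJ}y\in\mathbb R\mathbf 1$ are distributed as $\pm g/|g|$, with $g$ standard normal in $\mathbb R^k$. If property 1 fails, then either $|g|^2>N/\theta$ or more than $\varepsilon N$ coordinates have $|g_j|\le\sqrt\theta$. This has probability at most $2^{N/2}e^{-N/(4\theta)}+2^N\theta^{\varepsilon N/2}$.

Given the block, the remaining $(Gy)_i$ are independent standard normals, so property 2 fails with probability at most $2^N\theta^{\varepsilon N}$. For small $\theta$ both bounds beat the number $4^N$ of pairs $(I,J)$.

Finally, $g$ has constant sign with probability $2^{1-k}$, while $\binom Nk^2\le e^{0.4N}$ for $k>0.95N$. A union bound gives property 3.

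*Part (a).* If $L\le\ell$, then $k\ge pN$ with $p=e^{1-\ell}$. Property 1 with $\varepsilon=p/2$ gives $X,Y\ge p\theta\sqrt N/2$. By (6), $|t|,|s|\le\sqrt{C_0\ell}$, and the assertion follows.

*Part (b).* Since $V=s/X$ and $X\le\sqrt N$, it suffices by symmetry to exclude NE with $s\le\delta$ for some $\delta<1$. By Lemma 3(a) we may assume $L<L_*$. We show that such a NE must have nearly the supports of a zero-sum solution, which leaves too few candidates.

Let $w=\max_q\min_i(Bq)_i$, the maximum being over probability vectors. We use two facts from [8, Theorem 3.1 and Proposition 2.1]. The variables $Nw$ are bounded in probability. Almost surely the optimal $q$ is unique, and it has as many tight rows as non-zero coordinates. Rescaling $q$ to unit norm gives a vertex $(I^*,J^*,y^*,-t^*)$ of $-B$, with $|t^*|\le\sqrt N|w|\le\delta$ whp.

For a NE with $s\le\delta$,

$$\sum_ix_i\,[(By^*)_i-t^*]+\sum_jy_j^*\,[s-(B^Tx)_j]=s\sum_jy_j^*-t^*X\le2\delta\sqrt N .$$

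All terms on the left are non-negative. By properties 1 and 2, all but $2\varepsilon N$ indices of $I\setminus I^*$ contribute at least $\theta^2/\sqrt N$ each. The same holds for $J^*\setminus J$. Taking $\delta=\varepsilon\theta^2/2$, each of these sets has at most $3\varepsilon N$ elements. Because $|I|=|J|$ and $|I^*|=|J^*|$, it follows that

$$|I\triangle I^*|+|J\triangle J^*|=2\big(|I\setminus I^*|+|J^*\setminus J|\big)\le12\varepsilon N .$$

Thus $(I,J)$ belongs to a family determined by $B$. Its size is at most $e^{\omega(\varepsilon)N}$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Condition on $B$, whose operator norm is whp at most $3\sqrt N$. Fix a pair in the family with $|I|\le0.95N$, and condition also on $A_{IJ}$. This determines $y$ and $t$, and by (6) we need only consider $t\le\sqrt{C_0L_*}$.

At most $9N/400$ rows have $|(By)_i|>20$, so at least $N/40$ rows outside $I$ have $|(By)_i|\le20$. For these rows the $(Ay)_i$ are independent normals of mean $\kappa(By)_i$ and variance $1-\kappa^2$. They all stay below $t$ with probability at most $e^{-cN}$, where $c>0$ does not depend on $\varepsilon$. Choosing $\omega(\varepsilon)<c$ and summing over the family completes the proof. ∎

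## Appendix C: Uncorrelated payoffs

At $\kappa=0$ the inequality (12) cannot hold strictly. Instead we follow Bárány, Vempala and Vetta [7] in viewing equilibria as matching facets of two random polytopes, and we prescribe the normals of these facets.

Fix $(u,v)\in(0,1)^2$. Choose $k\ge2$ and strictly positive unit vectors in $\mathbb R^k$ with coordinate sums $1/v$ and $1/u$. Let $\mathcal X,\mathcal Y$ be small neighbourhoods of them in the sphere, on which all coordinates exceed some $\gamma>0$. Fix a small $\delta>0$.

For $|I|=|J|=k$, let $\mathcal A_{IJ}$ be the event that $A$ has a vertex $(I,J,y,t)$ with $y|_J\in\mathcal Y$ and $|t/\lambda-1|<\delta$. Let $\mathcal B_{IJ}$ be the corresponding event for a vertex $(J,I,x,s)$ of $B^T$ with $x|_I\in\mathcal X$. When both occur, there is a NE with $(U,V)/\lambda$ close to $(u,v)$. Let $\mathcal N$ count these pairs $(I,J)$.

*First moment.* For fixed $J$, the rows of $A$ restricted to $J$ are $N$ Gaussian points in $\mathbb R^k$. Whp all have norm at most $(1+o(1))\lambda$, and in each fixed direction some point reaches $(1-o(1))\lambda$. Their convex hull, divided by $\lambda$, therefore tends to the unit ball.

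It follows that all facets lie at distance $(1+o(1))\lambda$ from the origin, and that the normal of the facet met by a given ray tends to the direction of that ray. Hence the number of $I$ for which $\mathcal A_{IJ}$ holds tends to infinity in probability. Its mean $a_N$ diverges, as does the analogous mean $b_N$ for $B^T$. By independence and symmetry, $\mathbb E\mathcal N=a_Nb_N\to\infty$.

*Second moment.* Consider two pairs with $|I\cap I'|=i$ and $|J\cap J'|=j$. There are $O(N^{4k-i-j})$ such choices. For $i=j=0$ the two events are independent, and $i=j=k$ contributes $\mathbb E\mathcal N$.

On $\mathcal A_{IJ}\cap\mathcal A_{I'J'}$, each of the $2k-i$ rows in $I\cup I'$, restricted to $J\cup J'$, has squared norm at least $(1-\delta)^2\lambda^2$. If $j<k$, then $|y-y'|^2\ge2\gamma^2$, so $|y+y'|^2\le4-2\gamma^2$. Testing a common row against $y+y'$ then improves its bound by the factor $1+\gamma^2/2$.

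A standard Gaussian vector of bounded dimension has squared norm at least $z\lambda^2$ with probability $N^{-z+o(1)}$. Therefore

$$\mathbb P(\mathcal A_{IJ}\cap\mathcal A_{I'J'})\le N^{-(1-\delta)^2\left(2k-i+\frac12\gamma^2\,i\,\mathbf 1_{j<k}\right)+o(1)} .$$

The same bound holds for $\mathcal B$, with $i$ and $j$ exchanged.

Unless $(i,j)$ is $(0,0)$ or $(k,k)$, we have $i\,\mathbf 1_{j<k}+j\,\mathbf 1_{i<k}\ge1$. These pairs thus contribute at most $N^{8k\delta-(1-\delta)^2\gamma^2/2+o(1)}$, which tends to zero for small $\delta$. Hence $\operatorname{Var}\mathcal N\le\mathbb E\mathcal N+o(1)$, and $\mathcal N>0$ whp. ∎
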